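# Uniqueness of the Precision-Recall Divergence by Pooling Two Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision of a generative model at a given trade-off is an affine function of an $f$-divergence, the *PR-divergence*, and essentially of no other. This is the main theorem of Verine, Negrevergne, Pydi and Chevaleyre (2023). Their proof of uniqueness assumes a linear relation between precision and divergence, determines that relation, and then invokes the uniqueness theorem for $f$-divergences. We replace these three stages by one comparison of two models. Pooling two regions whose likelihood ratios lie on the same side of a threshold leaves the precision unchanged, so the generator must be affine on each side of that threshold. The proof uses no earlier result on divergences. It also needs neither linearity nor monotonicity of the relation, and works with a single fixed target.

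## 1 Introduction

A generative model can fail by producing poor samples or by missing part of its target. The precision-recall curve [11, 13] separates these failures by assigning a precision $\alpha_\lambda$ and a recall $\beta_\lambda$ to each trade-off $\lambda$. Verine et al. [15] turned each point of this curve into a training objective. Their main theorem [15, Section 4.1] has two parts. First, $\alpha_\lambda=\min(1,\lambda)-\mathcal D_{\lambda\text{-PR}}$ for an explicit $f$-divergence $\mathcal D_{\lambda\text{-PR}}$. Second, if $\mathcal D_f=h(\alpha_\lambda)$ for all pairs of distributions, with $h$ linear and strictly decreasing, then $f$ is the generator of $\mathcal D_{\lambda\text{-PR}}$ up to scaling and an affine term.

The first part is a one-line identity. For the second, the argument in [15] is a reduction, and the passage from a divergence back to its generator is left to an external theorem.

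**Question 1.** *Can the generator be read off directly, without that reduction or that theorem?*

The reduction depends on the linearity of $h$. For training, however, the target is fixed, and any strictly decreasing $h$ makes minimizing $\mathcal D_f$ equivalent to maximizing $\alpha_\lambda$.

**Question 2.** *Does uniqueness hold for a fixed target and an arbitrary $h$?*

One short argument answers both questions. The contributions are as follows:

- We prove the main theorem of [15] for every $\lambda\in[0,+\infty]$ from the definitions. The converse rests on a single three-term identity (Theorem 4.2).
- The proof never mentions $h$. It uses only that, for one target, models with equal precision have equal divergence.

For completeness, we also give the classical short proof of the companion decomposition of $f$-divergences into PR-divergences (Theorem 4.3).

## 2 Related works

**Precision-recall curves:** These curves were defined by Sajjadi et al. [11] and extended to general distributions by Simon et al. [13]. Siry et al. [14] observed that they reparameterize DeGroot's statistical information, whose expression as an $f$-divergence is classical [8]. The identity in Theorem 4.2 and the min-plus-max device that proves it are taken from [15]. We only condense that computation.

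**Uniqueness of generators:** The theorem invoked in [15] says that two generators of the same divergence differ by a multiple of $u-1$ [7]. It can be proved with two-point distributions, as Shannon [12] does for smooth generators. Section 5 compares our proof with the shortest version of this route known to us.

Two earlier results are closest to Question 2. Nguyen, Wainwright and Jordan [9, Theorem 3] show that divergences which order quantizers identically, for all distributions, have the same generator up to scaling and an affine term. Duchi et al. [2] give a multiclass extension. Harremoës and Vajda [3] show that the joint range of two $f$-divergences is convex, so it is contained in a line whenever it is the graph of a real function. The redundancy of linearity is thus implicit in earlier work when both distributions vary. We use none of these results.

**Pooling and integral representations:** That merging two cells lowers an $f$-divergence by a Jensen gap is the standard computation behind the data processing inequality [1, 8]. Invariance and monotonicity under such merging have also been used to characterize divergences [5, 10]. Our contribution is to observe that this computation alone proves the converse in [15]. The proof of Theorem 4.3 by Taylor's formula follows Liese and Vajda [8] (see also [4, 6]), and we claim no novelty for it.

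## 3 Background

**Notation:** We work in the setting of [15]. A *target* is a probability distribution $P$ on $\mathcal X\subset\mathbb R^d$ with a Lebesgue density $p$. A *model* is a distribution $\widehat P$ whose density $\hat p$ has the same support, meaning that $\{p>0\}$ and $\{\hat p>0\}$ agree up to a null set. The likelihood ratio $U=p/\hat p$ then satisfies

$$0<U<\infty\quad\widehat P\text{-almost surely},\qquad \mathbb E_{\widehat P}[U]=1 .$$

Under $P$, the first coordinate has a continuous distribution function. Hence, for any two positive numbers with sum less than $1$, there are disjoint slabs with these $P$-masses.

### 3.1 $f$-divergences

A *generator* is a convex, lower semi-continuous function $f:\mathbb R^+\to\mathbb R$ with $f(1)=0$. Its divergence is

$$\mathcal D_f(P\Vert\widehat P)=\mathbb E_{\widehat P}[f(U)] .$$

If $f$ is defined at $0$, convexity and lower semi-continuity give $f(0)=\lim_{u\downarrow0}f(u)$. It therefore suffices to identify a generator on $(0,\infty)$.

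### 3.2 Precision-Recall curves

The precision at trade-off $\lambda\in[0,+\infty]$ is

$$\alpha_\lambda(P\Vert\widehat P)=\int_{\mathcal X}\min(\lambda p,\hat p)\,\mathrm dx=\mathbb E_{\widehat P}[\varphi_\lambda(U)],\qquad\text{where }\varphi_\lambda(u)=\min(\lambda u,1).$$

For $0<\lambda<\infty$, the recall is $\beta_\lambda=\alpha_\lambda/\lambda$, and $\varphi_\lambda$ is affine on each of $(0,1/\lambda]$ and $[1/\lambda,\infty)$. At the endpoints, $\varphi_0=0$ and $\varphi_\infty=1$ on $(0,\infty)$.

## 4 The $f$-divergence of a Precision-Recall trade-off

This section addresses Questions 1 and 2, and then relates PR-divergences to general $f$-divergences.

### 4.1 Existence and uniqueness

**Definition 4.1 (PR-divergence [15]).** Let $f_\lambda(u)=\max(\lambda u,1)-\max(\lambda,1)$ for $0\le\lambda<\infty$, and let $f_\infty=0$. The *PR-divergence* is $\mathcal D_{\lambda\text{-PR}}=\mathcal D_{f_\lambda}$.

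**Theorem 4.2 (Precision determines the PR-divergence).** *Fix $\lambda\in[0,+\infty]$ and a target $P$. Every model $\widehat P$ satisfies*

$$\alpha_\lambda(P\Vert\widehat P)=\min(1,\lambda)-\mathcal D_{\lambda\text{-PR}}(P\Vert\widehat P).\tag{1}$$

*Conversely, let $f$ be a generator such that any two models with the same $\alpha_\lambda(P\Vert\cdot)$ have the same $\mathcal D_f(P\Vert\cdot)$. Then there are constants $c_1,c_2$ such that*

$$f(u)=c_1f_\lambda(u)+c_2(u-1).\tag{2}$$

The hypothesis of the converse holds whenever $\mathcal D_f=h(\alpha_\lambda)$ for some function $h$. Theorem 4.2 therefore contains the theorem of [15], where $h:[0,1]\to\mathbb R^+$ is linear and strictly decreasing and the relation is assumed for all targets.

The weaker hypothesis also removes a small defect. Taking $\widehat P=P$ forces $h(\min(1,\lambda))=0$, which no nonnegative, strictly decreasing function on $[0,1]$ satisfies when $\lambda<1$. Read literally, the original converse is vacuous in that range, whereas the one above is not.

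To see why the converse holds, take a model whose likelihood ratio is $a$ on one region and $b$ on another. Redistribute its mass within their union so that the ratio becomes constant there. If $a$ and $b$ lie on the same side of $1/\lambda$, the precision does not change, so neither does $\mathcal D_f$. This says exactly that $f$ agrees with its chord at the pooled ratio. The full proof is in Appendix A.1.

### 4.2 Decomposing other $f$-divergences

The next result is from [15, Section 4.2], which notes an equivalent statement in [14]. We make the regularity of $f$ explicit and allow unbounded likelihood ratios.

**Theorem 4.3 ($f$-divergences as mixtures of PR-divergences).** *Let $f$ be a generator with a locally absolutely continuous derivative on $(0,\infty)$, for instance a $\mathcal C^2$ generator. Suppose that $m\le\hat p/p\le M$ almost surely, where $0\le m\le M\le\infty$. Then, as an identity in $[0,\infty]$,*

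$$\mathcal D_f(P\Vert\widehat P)=\int_m^M\frac1{\lambda^3}f''\!\left(\frac1\lambda\right)\mathcal D_{\lambda\text{-PR}}(P\Vert\widehat P)\,\mathrm d\lambda .$$

The proof is in Appendix A.2. It is not needed for Theorem 4.2.

## 5 Comparison with the earlier proof

The shortest self-contained version of the earlier converse that we know has three stages.

1. Evaluate at $\widehat P=P$ and use linearity to get $h(t)=c\,(\min(1,\lambda)-t)$.
2. Substitute (1) to find that $g=f-cf_\lambda$ satisfies $\mathbb E_{\widehat P}[g(U)]=0$ for every pair of distributions.
3. Prove the uniqueness theorem. For $0<a<1<b$, construct densities whose ratio takes only the values $a$ and $b$, solving for the weights that make its mean $1$. This gives $(b-1)g(a)+(1-a)g(b)=0$. Vary $a$ and $b$ separately to conclude that $g(u)/(u-1)$ is constant.

Stages 1 and 2 are carried out in [15], and the conclusion of Stage 3 is quoted there.

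Our proof has no counterpart to Stages 1 and 2, and its converse does not use (1). What remains is one test of about the size of Stage 3, with three regions instead of two. In fact, the uniqueness theorem is the degenerate case $\lambda=0$ of our argument. Appendix A.1 does not use convexity on $(0,\infty)$, so it applies to the difference of two generators of the same divergence and shows that this difference is a multiple of $u-1$.

The earlier route was already short, so the saving in lines is modest. The main saving is that the whole converse, under weaker hypotheses, now costs about as much as the auxiliary theorem it used to cite.

## 6 Conclusion

An $f$-divergence that is determined by the precision must be unaffected by any pooling that leaves the precision unchanged. Its generator can therefore bend only at $1/\lambda$, which identifies it with the generator of the PR-divergence up to scaling and an affine term. As in [15], the hypothesis ranges over all models. We make no uniqueness claim within a restricted parametric family.

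## A Proofs for Section 4

### A.1 Proof of Theorem 4.2

**The identity.** Let $\lambda<\infty$. Since $\min(x,y)+\max(x,y)=x+y$,

$$\varphi_\lambda(u)+f_\lambda(u)=\min(1,\lambda)+\lambda(u-1).$$

Setting $u=U$ and taking expectations gives (1). For $\lambda=\infty$, (1) reads $1=1-0$.

**The converse.** Let $a,b>0$ lie in an interval on which $\varphi_\lambda$ is affine. Let $\theta\in(0,1)$ and $w=\theta a+(1-\theta)b$. Choose $0<\varepsilon<\min(1,1/w)$ and disjoint sets $A,B$ with

$$P(A)=\varepsilon\theta a,\qquad P(B)=\varepsilon(1-\theta)b .$$

Let $\widehat P_1$ have density $p/a$ on $A$ and $p/b$ on $B$, and let $\widehat P_2$ have density $p/w$ on $A\cup B$. Both give mass $\varepsilon$ to $A\cup B$, so the same density $\frac{1-\varepsilon}{1-\varepsilon w}\,p$ outside $A\cup B$ completes both into models. For every $g:(0,\infty)\to\mathbb R$, the outside contributions cancel, and the likelihood ratios $U_1,U_2$ satisfy

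$$\mathbb E_{\widehat P_1}[g(U_1)]-\mathbb E_{\widehat P_2}[g(U_2)]=\varepsilon\big[\theta g(a)+(1-\theta)g(b)-g(w)\big].\tag{3}$$

For $g=\varphi_\lambda$ the right side vanishes, so the two models have the same precision. By hypothesis, the left side then vanishes for $g=f$, giving $f(w)=\theta f(a)+(1-\theta)f(b)$. Thus *$f$ is affine on every interval on which $\varphi_\lambda$ is affine.*

If $0<\lambda<\infty$, let $s_-$ and $s_+$ be the slopes of $f$ on $(0,1/\lambda]$ and $[1/\lambda,\infty)$. The slopes of $f_\lambda$ there are $0$ and $\lambda$. Hence

$$f(u)-\frac{s_+-s_-}{\lambda}f_\lambda(u)-s_-(u-1)$$

is constant on both intervals. They share a point and the expression vanishes at $u=1$, so it is identically zero. This is (2).

If $\lambda\in\{0,\infty\}$, then $\varphi_\lambda$ is constant, so $f$ is affine on all of $(0,\infty)$. Since $f(1)=0$, (2) holds with $c_1=0$. $\qquad\blacksquare$

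### A.2 Proof of Theorem 4.3

For $t,u>0$, set

$$k_t(u)=t f_{1/t}(u)-\mathbf 1_{\{t<1\}}(u-1)=\begin{cases}\max(u-t,0)&\text{if }t\ge1,\\ \max(t-u,0)&\text{if }t<1.\end{cases}$$

The first expression gives $\mathbb E_{\widehat P}[k_t(U)]=t\,\mathcal D_{(1/t)\text{-PR}}(P\Vert\widehat P)$. The second shows that $k_t(u)=|u-t|$ when $t$ lies between $1$ and $u$, and that $k_t(u)=0$ otherwise. Taylor's formula at $1$ therefore reads

$$f(u)=f'(1)(u-1)+\int_0^\infty k_t(u)f''(t)\,\mathrm dt .$$

The interval $[1/M,1/m]$ contains $U$ almost surely, and hence contains its mean $1$. So $k_t(U)=0$ for $t$ outside this interval. The integrand is nonnegative, and Tonelli's theorem gives

$$\mathcal D_f(P\Vert\widehat P)=\int_{1/M}^{1/m}t\,f''(t)\,\mathcal D_{(1/t)\text{-PR}}(P\Vert\widehat P)\,\mathrm dt .$$

The substitution $t=1/\lambda$ completes the proof. $\qquad\blacksquare$
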